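# PrivBayes and the Curse of Dimensionality: Worst-Case Lower Bounds for Two-Way Marginals

Claude

*Autonomous unpublished manuscript*

PrivBayes releases a sensitive table by choosing a Bayesian network, fitting each conditional distribution to a noisy marginal, and sampling. Its purpose is to avoid a cost proportional to the domain size m = ℓ^d, where d is the number of attributes and ℓ is the number of values of each. This article asks how far a better choice of network can take the method when every two-way marginal has to be preserved.

We prove that, in the worst case, it can gain very little. For every η > 0 there is a constant ℓ such that, for all large d, some dataset defeats every network of degree below (1−η)d: even with exact conditionals, one two-way marginal has total variation error at least 1−η. Accordingly, PrivBayes with its vanilla encoding, any score function, and privacy budget ε ≤ 1 can have expected error 1−η on m^{1−η}/ε tuples. This is almost the number that suffices to release the full contingency table. For binary attributes, we prove that a small constant error requires degree Ω(d), and hence 2^{Ω(d)} tuples. Conversely, exact conditionals achieve any fixed error with degree d − Ω(d/log²ℓ), so ℓ must grow as η shrinks. The lower bounds concern the worst pair of attributes, and conditionals that are fitted from their own count tables.

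**Additional Key Words and Phrases:** Differential privacy, synthetic data, Bayesian network, lower bound, linear code

## 1 INTRODUCTION

A synthetic table is useful only if simple statistics computed on it resemble those of the original. Two-way marginals are among the simplest. Under ε-differential privacy [6], they can all be preserved by perturbing the full contingency table, but this takes on the order of m/ε tuples, and the domain size m is exponential in the number of attributes.

PrivBayes, due to Zhang, Cormode, Procopiuc, Srivastava, and Xiao [15], replaces the full table with d small ones, each covering an attribute and its parents in a Bayesian network. Most of the design effort goes into choosing the network, through a greedy search, score functions of low sensitivity, and a criterion that raises the degree as the dataset grows. The method performs well on low-order marginals of survey and census data. It is natural to hope that a better search, or a moderately larger degree, would give a guarantee on all data. Two features of Bayesian networks make this hope difficult to refute.

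**Indirect Dependence:** A network can preserve a pair of attributes that never appear in a common table, because dependence travels along paths. A network of degree two can already have linear treewidth.

**Local Accuracy:** A network may be far from the data as a joint distribution and still be accurate on every pair. Showing that the data has no sparse exact representation therefore does not suffice.

### 1.1 Related Work

Li, Wang, and Cheng [9] bound the error of PrivBayes under the assumption that the data follows a network of small degree. Our question is what happens without that assumption. Privacy itself is no obstacle. For fixed ℓ and fixed error, the exponential-time MWEM algorithm [7] preserves all two-way marginals with O(d log d/ε) tuples.

The closest lower bound is that of Ullman and Vadhan [14]. If one-way functions exist, then no polynomial-time private algorithm produces synthetic data that preserves all two-way marginals of every dataset. That argument needs both privacy and a limit on running time. It says nothing about a network found by exhaustive search or fitted without noise. Our bounds are unconditional and cover both cases, but apply to a narrower class of generators.

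Our error measure is known in the study of graphical models as local total variation [5]. Boix-Adserà, Bresler, and Koehler [4] show that the Chow–Liu algorithm can fail in this measure on data that is only close to a tree model. Their result concerns one algorithm at degree one. It is also classical that representing a general Markov network exactly by a Bayesian network requires triangulating its graph [8], but this gives no quantitative bound for pairs. We know of no earlier bound that holds for all networks of linear degree at constant two-way error.

Several of our tools are borrowed. The main dataset is a graph code in the sense of Tanner [13]. Its analysis was suggested by the gap between local elimination and solvability in random linear systems [11], and it uses an intermediate-size argument of the kind found in resolution lower bounds [3]. The binary construction uses expansion properties similar to those in Reference [2]. The upper bound adapts the entropy argument behind correlation rounding [1, 12].

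### 1.2 Our Contributions

1. (*Almost full degree is necessary*) Over a sufficiently large constant domain, we construct data on which every network of degree below (1−η)d has two-way error at least 1−η. Both quantities are optimal up to η, since a complete network is exact and no error exceeds 1. The bound holds for exact conditionals and, in expectation, for noisy ones (Section 4).

2. (*The possible saving*) With exact conditionals and any fixed error, Ω(d/log²ℓ) parents can always be saved relative to the complete network (Section 5). Our construction shows that, for infinitely many ℓ and all large d, at most O(d log log ℓ/log ℓ) can be saved.

3. (*Binary data*) For binary attributes, where no choice of encoding arises, PrivBayes needs degree Ω(d) and 2^{Ω(d)} tuples to reach a small constant error on all pairs (Section 6).

## 2 PRELIMINARIES

This section fixes the error measure and the class of methods that we study. Logarithms and entropies are natural, and h denotes the binary entropy function.

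### 2.1 Bayesian Networks

A dataset D has n tuples over attributes X_1, …, X_d, each with ℓ values. Its empirical distribution is P_D. A network 𝒩 orders the attributes and gives each X_i a set Π_i of earlier attributes as parents. Its *degree* is the largest |Π_i|. Supplying a conditional table for each attribute defines a distribution Q(x) = ∏_i Q(x_i | x_{Π_i}), from which synthetic tuples are drawn.

*Definition 2.1 (Two-Way Error).* For distributions P and Q, err(P, Q) is the largest total variation distance between their marginals on a pair of attributes.

### 2.2 Fitting the Conditionals

The *count table* of X_i has a row for each value of Π_i and a column for each value of X_i. A *rule* is a randomized map from a count table to a conditional table. Different attributes may use different rules, with independent randomness.

*Definition 2.2 (Symmetric Rule).* A rule is symmetric if it commutes, in distribution, with every permutation of the rows and with every permutation of the cells within one row.

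The *exact rule* normalizes each row, which gives maximum-likelihood conditionals. The *Laplace rule* first adds independent Laplace noise of a common scale to all cells and replaces negative values by zero. Throughout, a row of zeros is normalized to the uniform distribution; Reference [15] leaves this case unspecified. Both rules are symmetric, as are their variants with Gaussian noise or additive smoothing.

We need three facts about PrivBayes. Let ε_2 ≤ ε be the budget of its second phase.

- With the vanilla encoding, which keeps attributes intact, it applies the Laplace rule with scale 2d/ε_2 to the counts [15, Algorithm 3].
- On binary data at degree k, it uses scale 2(d−k)/ε_2, and it derives the first k+1 conditionals from one shared table [15, Algorithm 1].
- Its θ-usefulness criterion, for any θ ≥ 1, allows a positive degree k only if

$$\ell^{k+1}\le n\varepsilon. \tag{1}$$

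The network is chosen before the second-phase noise is drawn. A bound for every fixed network therefore applies to every method of choosing one.

## 3 OVERVIEW OF RESULTS

Our main result is the following.

**Theorem 3.1.** *Let q ≥ 10⁴ be prime, let the integer w exceed a sufficiently large absolute constant, and let d ≥ w². Put*

$$\ell=q^{w+1},\qquad m=\ell^d,\qquad \sigma=100\lceil 10^4\ln w\rceil/w .$$

*There is a set C of at most √m tuples with the following property. Let D consist of any positive number of copies of C, and let 𝒩 be any network of degree less than (1−σ)d, fitted to D by symmetric rules. Then some constraint on at most two attributes holds in every tuple of D, but fails in a synthetic tuple with probability at least (1−1/q)². In particular,*

$$\mathbb E\,\mathrm{err}(P_D,Q)\ge (1-1/q)^2 .$$

The probability is over both the fitting and the sampling.

**Corollary 3.2.** *For every η ∈ (0,1) there is an ℓ such that the following hold for all large d.*

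*(a) There is a dataset containing every possible tuple on which each network of degree less than (1−η)d, with exact conditionals, has two-way error at least 1−η.*

*(b) For every ε ≤ 1, there is a dataset with at least m^{1−η}/ε tuples on which PrivBayes has expected two-way error at least 1−η. This holds for the vanilla encoding, any θ ≥ 1, and any score function.*

*Proof.* Choose q ≥ 2/η, and then w so that σ ≤ η/2.

For (a), take r copies of C and one copy of every tuple in the domain. As r grows, the empirical distribution tends to that of C. The conditionals tend to those of the exact rule on C, including the uniform rows. There are finitely many networks, and (1−1/q)² > 1−η, so a large r suffices.

For (b), let n be the largest multiple of |C| that is at most m^{1−σ}/ε. Then n ≥ m^{1−σ}/(2ε) ≥ m^{1−η}/ε for large d. By (1), the degree is less than (1−σ)d. □

Part (a) involves neither noise nor any convention for empty rows. The next result shows that its dependence on a large domain is unavoidable.

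**Theorem 3.3.** *Let 0 < γ < 1, ℓ ≥ 2, and r = ⌈γ⁻² ln ℓ⌉. Every dataset has a network of degree at most d − d/(20r²) whose exact conditionals give two-way error at most γ.*

For binary attributes, a linear lower bound on the degree survives with smaller constants.

**Theorem 3.4.** *There is an absolute constant c > 0 such that, for all large d and every n ≥ d, some binary dataset D with n tuples has the following property. For every ε_2 ≤ 1 and every network of degree at most cd, the second phase of PrivBayes gives 𝔼 err(P_D, Q) ≥ c. In particular, PrivBayes with ε ≤ 1 and θ ≥ 1 has expected two-way error at least c on D whenever n ≤ 2^{cd}.*

The proof of Theorem 3.1 has three steps. First, we identify a class of datasets on which a network is either exact or almost entirely wrong on some pair. Second, we show that symmetric rules cannot repair that pair. Third, we construct a member of the class whose exact networks all have nearly full degree.

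## 4 A LOWER BOUND FOR ALL NETWORKS

### 4.1 Exact Conditionals

Let 𝔽 be the field with q elements, and let each attribute take values in V = 𝔽^{w+1}. We call coordinate 0 of an attribute its *tag*.

*Definition 4.1 (Pairwise Code).* A pairwise code is a subspace C ⊆ V^d defined by homogeneous linear constraints that each involve at most two attributes. The defining constraints must include the equality of every two tags.

For a set B of attributes, let C^⊥[B] be the space of linear forms that vanish on C and depend only on B. A partial tuple on B occurs in C exactly when all of these forms vanish on it.

Fix a network, and number the attributes in its order. Put

$$B_i=\Pi_i\cup\{i\},\qquad L_i=\sum_{j\le i}C^\perp[B_j],\qquad L_0=\{0\}.$$

Let Q_0 be the distribution obtained from C by the exact rule. If the sampled parent values occur in C, then Q_0 draws X_i uniformly from the values compatible with them. These values form an affine subspace whose size does not depend on the parent values. Otherwise, Q_0 draws X_i uniformly from V.

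**Lemma 4.2.** *For a pairwise code, either some defining constraint fails under Q_0 with probability at least (1−1/q)², or*

$$L_i=C^\perp[\{1,\dots,i\}]\quad\text{for every } i. \tag{2}$$

*Proof.* Call step i *sound* if C^⊥[Π_i] ⊆ L_{i−1}. We claim that, if the first i steps are sound, then (X_1, …, X_i) is uniform on the common zero set of L_i. Suppose that this holds for i−1. Soundness guarantees that the sampled parent values occur in C. Each prefix then has the same positive number of extensions on which C^⊥[B_i] vanishes, and one of them is chosen uniformly. This proves the claim.

Suppose that some step is unsound, and let i be the first. Then i > 1. Some form in C^⊥[Π_i] lies outside L_{i−1}, so by the claim its value is uniform on 𝔽. With probability at least 1−1/q, therefore, the parent values do not occur in C and X_i is drawn uniformly from V. Given this event, the tags of X_i and X_1 differ with probability 1−1/q.

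Now suppose that all steps are sound. A defining constraint outside L_d fails with probability 1−1/q. If there is no such constraint, then the zero set of L_d is C, and Q_0 is uniform on C. The support of its first i attributes is then both the zero set of L_i and the projection of C. This gives (2). □

*Example 4.3.* Let X_1 = (t,x,0), X_2 = (t,y,0), X_3 = (t,x+y,0), and X_4 = (t,x,y), for t, x, y ∈ 𝔽. Suppose that X_2 and X_3 each have X_1 as their only parent. If Π_4 = {1,2,3}, then step 4 is unsound and X_4 usually receives the wrong tag. If Π_4 = {1,2}, then all steps are sound, but X_4 usually disagrees with X_3. Making X_2 a second parent of X_3 renders either network exact.

### 4.2 Noisy Conditionals

**Lemma 4.4.** *Let Q be fitted by symmetric rules to copies of a pairwise code. For every linear form y,*

$$\mathbb E\,Q\big(y(X)=0\big)\le Q_0\big(y(X)=0\big).$$

*Proof.* The tables are independent, so 𝔼Q is the network distribution whose tables are their expectations.

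In the count table of X_i, all positive cells are equal, and all nonempty rows have equally many of them. By symmetry, the expected table is uniform on empty rows. On the other rows, it takes one value on positive cells and one value u on zero cells. It therefore equals

$$\phi_i\cdot(\text{exact table})+(1-\phi_i)\cdot(\text{uniform table}),$$

where φ_i = 1 − uℓ. If nonempty rows have no zero cells, we take φ_i = 1. Otherwise, at least half of their cells are zero, so 0 ≤ u ≤ 2/ℓ. In both cases |φ_i| ≤ 1.

Let ω be a primitive complex qth root of unity. Write f(y) for the mean of ω^{y(X)} under 𝔼Q, and f_0(y) for its mean under Q_0. Let i be the last attribute on which y has a nonzero component y_i, and put

$$Y=\{z\in C^\perp[B_i]: z_i=y_i\}.$$

Suppose that Y is empty. Then y_i(X_i) is not determined by the parents on C, so it is uniform in every row of the exact table. Hence f(y) = f_0(y) = 0.

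Otherwise, Y is a coset of C^⊥[Π_i]. Write z_Π for the component of z on the parents. The average of ω^{−z_Π(x)} over z ∈ Y is zero if the parent values x do not occur in C. If they do occur, it is the value of ω^{y_i(X_i)} that they force. In both cases it equals the conditional mean of ω^{y_i(X_i)} under the exact table. The uniform table has conditional mean zero, so

$$f(y)=\frac{\phi_i}{|Y|}\sum_{z\in Y}f(y-z),\qquad f_0(y)=\frac1{|Y|}\sum_{z\in Y}f_0(y-z).$$

Each y−z depends only on attributes before i, and f(0) = f_0(0) = 1. By induction, f_0(y) is real and |f(y)| ≤ f_0(y) for every y. The lemma follows because the probability that y vanishes is q⁻¹∑_{t∈𝔽} f(ty), and likewise for f_0. □

### 4.3 Construction of the Dataset

It remains to find a pairwise code for which (2) forces nearly full degree. Set

$$\rho=\lceil10^4\ln w\rceil,\qquad a=\lfloor\rho d/w\rfloor,\qquad s=100a .$$

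Then a ≥ w and s ≤ σd. We take w large enough that σ ≤ 1/4.

The attributes are the vertices of a graph G of maximum degree at most w. Each vertex v has a vector g_{v,e} ∈ 𝔽^ρ for each incident edge e. A tuple of C is specified by a tag and by edge values x_e ∈ 𝔽 that satisfy

$$\sum_{e\ni v}x_e\,g_{v,e}=0\quad\text{for every vertex }v. \tag{3}$$

Attribute v lists the tag and the values of its incident edges, padded with zeros. This is a pairwise code. Indeed, (3) and the padding involve one attribute each, and the remaining constraints say that two copies of a value agree. Its dimension is at most 1 + dw/2, so |C| ≤ √m.

We study C through linear combinations of the equations (3). Given multipliers λ_v ∈ 𝔽^ρ, the coefficient of the edge e = uv in their combination is

$$(\partial\lambda)_e=\lambda_u\cdot g_{u,e}+\lambda_v\cdot g_{v,e}.$$

For a vertex set R, let Λ(R) be the space of multipliers on R whose coefficients vanish on all edges inside R. Restriction maps Λ(R) into Λ(R′) whenever R′ ⊆ R. The *support* of a space of multipliers is the set of vertices at which some member is nonzero.

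Let e(R) count the edges inside R, and let e_R(U) count those that meet U ⊆ R. Define the *deficiency*

$$\operatorname{def}(R)=\rho|R|-e(R).$$

Counting unknowns and equations gives dim Λ(R) ≥ def(R). Part (iii) of the next lemma is an approximate converse. The lemma is proved in the Appendix by a random construction.

**Lemma 4.5.** *The graph and vectors can be chosen so that:*

*(i) if a < |R| ≤ 2a, then def(R) ≥ ρa/2;*

*(ii) if U ⊆ R, |R| = s, and |U| ≥ a, then e_R(U) ≥ 2ρ|U|;*

*(iii) if |R| ≤ s and a subspace Λ′ ⊆ Λ(R) has support U, then*

$$\dim\Lambda'\le\rho|U|-e_R(U)+\frac{\rho a}{10}=\operatorname{def}(R)-\operatorname{def}(R\setminus U)+\frac{\rho a}{10}.$$

### 4.4 Exact Networks Have Nearly Full Degree

A *suffix* is a final segment of the attribute order. Call a vector of multipliers *short* if it is nonzero at fewer than a vertices. The next two lemmas have incompatible conclusions.

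**Lemma 4.6.** *Suppose that (2) holds and that |B_i| ≤ d−s for all i. Then Λ(T) is spanned by short vectors for every suffix T with |T| ≤ s.*

*Proof.* First, every member of Λ(Z) is short when |Z| = s. Otherwise, parts (ii) and (iii) of Lemma 4.5 would give its span a negative dimension.

For a linear form y on tuples, let ȳ_e be the sum of its coefficients on the two copies of x_e. If y vanishes on C, then ȳ vanishes on all solutions of (3). Hence ȳ = ∂λ for some multipliers λ on the whole graph.

Take λ ∈ Λ(T) and extend it by zero. Every edge with (∂λ)_e ≠ 0 has an endpoint outside T. Place this coefficient on that endpoint's copy of x_e. The resulting form y vanishes on C, depends only on attributes outside T, and has ȳ = ∂λ.

By (2), we can write y = ∑_{i∉T} y^i with y^i ∈ C^⊥[B_i]. Choose λ^i with ∂λ^i = ȳ^i, and put λ^0 = λ − ∑_{i∉T} λ^i. Then ∂λ^0 = 0.

For i ∉ T, the set B_i is disjoint from T and has at most d−s members. So there is a set Z ⊇ T of size s that avoids B_i. The restriction of λ^i to Z belongs to Λ(Z), and is therefore short. The same holds for λ^0, using any Z ⊇ T of size s. Restricting all these vectors to T expresses λ as a sum of short members of Λ(T). □

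**Lemma 4.7.** *Every ordering of the vertices has a suffix T with |T| ≤ s for which Λ(T) is not spanned by short vectors.*

*Proof.* Call R *tight* if |R| > a and def(R) ≤ ρa/4. The suffix of size s is tight, by Lemma 4.5(ii) with U = R. Let T be the shortest suffix that contains a tight set, and let R ⊆ T be tight.

Suppose that short vectors λ^1, …, λ^J span Λ(T). Let K_j be the set of vertices of T at which λ^1, …, λ^j all vanish, with K_0 = T. Apply Lemma 4.5(iii) to the span of the restrictions of these j vectors to R. Since dimension is nonnegative,

$$\operatorname{def}(R\cap K_j)\le\operatorname{def}(R)+\rho a/10<\rho a/2 .$$

By Lemma 4.5(i), the size of R ∩ K_j never lies in (a, 2a]. It starts above a and falls by less than a at each step, so it always exceeds 2a. In particular, K = K_J has more than 2a vertices.

Next apply Lemma 4.5(iii) to Λ(T) itself, whose support is T ∖ K:

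$$\operatorname{def}(T)\le\dim\Lambda(T)\le\operatorname{def}(T)-\operatorname{def}(K)+\rho a/10 .$$

Thus def(K) ≤ ρa/10. Remove the first vertex of T from K, if it is present. The remaining set has more than a vertices, and its deficiency is at most ρa/10 + w ≤ ρa/4. It is a tight set inside a shorter suffix, which contradicts the choice of T. □

*Proof of Theorem 3.1.* A network of degree less than (1−σ)d has degree less than d−s, so |B_i| ≤ d−s for all i. Lemmas 4.6 and 4.7 show that (2) fails. Lemma 4.2 then supplies a constraint that fails under Q_0 with probability at least (1−1/q)². Lemma 4.4 transfers this bound to all symmetric rules. □

## 5 HOW MUCH DEGREE CAN BE SAVED

This section proves Theorem 3.3. We find many attributes that can be sampled last, independently of one another given the rest. All entropies refer to P_D.

*Proof of Theorem 3.3.* Maintain a shared set S and a list N_v for each attribute v, all initially empty. Write Π_v = S ∪ N_v. Say that u *informs* v ≠ u if

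$$I(X_v;X_u,X_{N_u}\mid X_{\Pi_v})>\gamma^2 .$$

Put Δ = 2r(r+1), and apply the following moves for as long as either is available.

1. If I(X_v; X_j | X_{Π_v}) > γ² for some j ≠ v, add j to N_v.
2. If some u informs at least Δ attributes, add u and N_u to S.

The entropy H(X_v | X_{Π_v}) starts at no more than ln ℓ and never increases. It can therefore fall by more than γ² at most r times. Move 1 causes such a fall for v, so |N_v| ≤ r. Move 2 causes at least Δ such falls, so it occurs at most dr/Δ times. The process thus ends with |S| ≤ (r+1)dr/Δ = d/2.

On the attributes outside S, join u and v if either informs the other or appears in the other's list. This graph has average degree at most 2(Δ+r−1). By Turán's theorem, it has an independent set T with

$$|T|\ge\frac{d/2}{2(\Delta+r)}\ge\frac d{20r^2}.$$

Put a complete network on the attributes outside T, and then append each v ∈ T with parents Π_v. These parents lie outside T, so the degree is at most d−|T|.

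The attributes outside T have exactly the right joint distribution. For v ∈ T and j ∉ T, the divergence KL(P_D ‖ Q) between the marginals on Π_v ∪ {j,v} is I(X_v; X_j | X_{Π_v}) ≤ γ². For distinct u, v ∈ T, the divergence on Π_u ∪ Π_v ∪ {u,v} is

$$I(X_u;X_{\Pi_v}\mid X_{\Pi_u})+I(X_v;X_u,X_{\Pi_u}\mid X_{\Pi_v})\le2\gamma^2,$$

because neither attribute informs the other. Pinsker's inequality bounds the error of every pair by γ. □

## 6 EXTENSION TO BINARY DOMAINS

A binary attribute has no room for a tag, so Lemma 4.2 is unavailable. We use entropy instead. On our data, accurate two-way marginals force a distribution to have low entropy, whereas a sparse network makes too many random choices.

### 6.1 The Distribution

The following lemma is proved in the Appendix.

**Lemma 6.1.** *For every ξ ∈ (0,1) there are μ, κ ∈ (0,1) such that, for all large M, there is a linearly independent set of parity checks on M bits, each involving at most five bits, with these properties:*

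*(i) the solution space has dimension at most ξμM;*

*(ii) every set Γ of at most μM checks has at least 2|Γ| bits that appear in exactly one of its checks;*

*(iii) every sum of more than μM distinct checks involves more than κM bits.*

Take ξ = 10⁻¹⁰ and M = ⌊d/34⌋, and let x be a uniformly random solution. A *scope* is a single bit or the set of bits of a check. For each scope B and each possible value z of x_B, create the attribute 1[x_B = z]. There are at most 34M attributes, and we add duplicates to reach d. Call their joint distribution P. Every attribute has mean at least 1/32.

In a given network, call an attribute *free* if some bit of its scope is not determined, on the solution space, by the bits in its parents' scopes. Given those bits, that bit is uniform. A free attribute X_i therefore satisfies

$$P(X_i=1,\Pi_i=\pi)\le P(X_i=0,\Pi_i=\pi)\quad\text{for every }\pi. \tag{4}$$

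**Lemma 6.2.** *If 5k+1 ≤ κM, then every network of degree k has at least (μM−5)/10 free attributes.*

*Proof.* Take the longest prefix of the order whose scopes cover at most μM bits. Let W be the set of these bits, so that |W| ≥ μM−5.

Consider a bit that first appears in a non-free attribute of the prefix. It is a linear function of at most 5k earlier bits. This relation is the sum of a set Γ_j of checks, and |Γ_j| ≤ μM by (iii). Each such relation introduces a new bit, so the relations are linearly independent.

Let Γ be a union of some of the sets Γ_j. A bit that appears in exactly one check of Γ appears in one of the relations, and so lies in W. By (ii), |Γ| ≤ μM implies |Γ| ≤ |W|/2. In particular, each Γ_j has size at most |W|/2.

Now add the Γ_j to the union one at a time. Each new union has size at most |W| ≤ μM, and hence at most |W|/2. All the relations thus lie in the span of at most |W|/2 checks, so there are at most |W|/2 of them. The remaining bits of W first appear in free attributes, at most five in each. □

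**Lemma 6.3.** *If err(P, Q) ≤ γ ≤ 1/400, then H(Q) ≤ ξμM + 2d·h(200γ).*

*Proof.* Decode a tuple to a string x̂ by reading bit j from the attribute 1[x_j = 0]. Consider an attribute Y = 1[x_B = z]. For j ∈ B, the event {Y = 1, x̂_j ≠ z_j} involves at most two attributes and is impossible under P. Hence

$$Q(Y=1,\hat x_B\ne z)\le5\gamma,\qquad Q(Y=1,\hat x_B=z)\ge P(x_B=z)-6\gamma .$$

Sum the second bound over the at most 32 possible values z, using any one copy of each indicator. With probability at least 1−192γ, the value x̂_B is a possible one and its indicator equals 1.

It follows that x̂ violates each check with probability at most 200γ. Likewise, each attribute differs from its value computed from x̂ with probability at most 200γ. The tuple is determined by these at most 2d error indicators, together with the position of x̂ in a coset of the solution space. Subadditivity of entropy and (i) finish the proof. □

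### 6.2 The Effect of Laplace Noise

**Lemma 6.4.** *Suppose that a row has counts c_0 and c_1 with c_1 ≤ 4c_0 + 10b. Let p be the probability assigned to 1 by the Laplace rule with scale b. Then 𝔼h(p) ≥ 10⁻⁶ 𝔼p.*

*Proof.* Put t = (c_1+b)/(c_0+b), so that t ≤ 11. With probability more than 1/100, both noise values lie in [b, 2b]. The odds p/(1−p) then lie in [t/2, 2t], and

$$h(p)\ge p(1-p)\ge \frac{t}{2\cdot23^2}.$$

It now suffices to show that 𝔼p ≤ 6t. If c_0 ≤ b, then t ≥ 1/2 and this is immediate. Suppose that c_0 > b. The noise on c_0 is below −c_0/2 with probability at most b/c_0. Outside that event, p ≤ 2(c_1+|ν|)/c_0, where ν is the noise on c_1. Hence 𝔼p ≤ 3(c_1+b)/c_0 ≤ 6t. □

*Proof of Theorem 3.4.* Fix a constant γ ≤ 1/400 small enough that 2d·h(200γ) ≤ ξμM. Draw D as n independent samples from P.

By Chernoff's bound, a count with mean u lies outside [u/2 − 2d, 2u + 2d] with probability at most 2e^{−2d}. All marginals together have 3^d cells. Moreover, n ≥ d and Hoeffding's inequality give err(P, P_D) ≤ γ/2 with probability tending to one. Fix a dataset that satisfies all these bounds.

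Consider a network of degree k ≤ min(κ, μ)M/40. The noise scale b is at least d. By (4), every row of a free attribute has c_1 ≤ 4c_0 + 10d, so Lemma 6.4 applies to it.

By Lemma 6.2, for large d at least μM/20 free attributes come after position k+1. The table of each is independent of all earlier tables. The chain rule for entropy gives

$$\mathbb E H(Q)\ge10^{-6}\sum_{i>k+1,\ X_i\text{ free}}\mathbb E\,Q(X_i=1).$$

Let τ be the probability that err(P_D, Q) > γ/2. Outside this event, err(P, Q) ≤ γ. Every attribute then has mean at least 1/64 under Q, and Lemma 6.3 gives H(Q) ≤ 2ξμM. Since H(Q) ≤ d always,

$$10^{-6}\cdot\frac{\mu M}{20}\cdot\frac{1-\tau}{64}\le\mathbb E H(Q)\le2\xi\mu M+\tau d .$$

If τ ≤ 1/2, then the left side exceeds 3ξμM. In either case, τ ≥ ξμM/d ≥ ξμ/35. The expected error is therefore at least γξμ/70, an absolute constant. The last sentence of the theorem follows from (1). □

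## 7 CONCLUDING REMARKS

No score function or search procedure can give PrivBayes a worst-case guarantee for all two-way marginals, at small constant error, from subexponentially many tuples. Over large constant domains with the vanilla encoding, it cannot even improve much on the exponent of the full contingency table. Since MWEM needs only O(d log d/ε) tuples, the obstacle lies in fitting each conditional to its own table.

These results do not conflict with the experiments in Reference [15]. Our datasets are artificial, and our constants are far outside the practical range. Those experiments also average the error over marginals. For that measure, correlation rounding [1, 12] gives networks of degree k whose exact conditionals have average two-way error O(√(ln ℓ/k)), so the restriction to the worst pair is essential.

Two questions remain. Our lower bounds do not cover methods that fit all tables jointly, such as that of McKenna, Sheldon, and Miklau [10], and it would be useful to know how far they extend in that direction. The number of parents that can be saved is also known only to lie between Ω(d/log²ℓ) and O(d log log ℓ/log ℓ).

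## APPENDIX

*Proof of Lemma 4.5.* Begin with a random graph on 2d vertices, with edge probability p = w/(8d). Then ρ/10 ≤ ap ≤ ρ/8. The number of pairs U ⊆ R with |R| ≤ s is at most

$$(4ed/s)^s\le w^s\le e^{\rho a/100}.$$

A set of at most 2a vertices contains at most ρa/4 edges in expectation. By Chernoff's bound, it contains more than ρa/2 with probability at most e^{−ρa/12}. For a pair as in (ii), the mean of e_R(U) is at least p|U|(s−1)/2 ≥ 4ρ|U|. That pair violates (ii) with probability at most e^{−ρa/2}. Finally, the graph has more than dw/2 edges with probability at most e^{−dw/12}.

For large w, some graph avoids all these events. It has at least d vertices of degree at most w. Let G be the subgraph induced on d of them. It inherits (i) and (ii).

Choose the vectors g_{v,e} independently and uniformly. A fixed vector of multipliers on R with support U belongs to Λ(R) with probability q^{−e_R(U)}. By Markov's inequality and a union bound, we can fix the vectors so that, for all U ⊆ R with |R| ≤ s,

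$$\#\{\lambda\in\Lambda(R):\operatorname{supp}\lambda=U\}\le2w^s\,q^{\rho|U|-e_R(U)}. \tag{5}$$

Let Λ′ ⊆ Λ(R) have support U, and write E = e_R(U). A uniform member of Λ′ vanishes at any given vertex of U with probability at most 1/q. By Markov's inequality, at least half of the members have a support that meets at least (1−2/q)E edges inside R. Summing (5) over the at most 2^s such supports gives

$$q^{\dim\Lambda'}\le4(2w)^s\,q^{\rho|U|-(1-2/q)E}.$$

Since log_q(4(2w)^s) ≤ 2s ln w ≤ ρa/50, we obtain

$$\dim\Lambda'\le\rho|U|-E+2E/q+\rho a/50 .$$

The left side is nonnegative, so E ≤ 2ρs = 200ρa. As q ≥ 10⁴, it follows that 2E/q ≤ ρa/25. This proves (iii). □

*Proof of Lemma 6.1.* Let A be a large integer, and put μ = (4000A)⁻². Draw AM checks, each the sum modulo 2 of five independent uniform unit vectors.

If a set of t checks violates (ii), then more than 3t/2 of its 5t draws repeat an earlier draw. Thus (ii) fails with probability at most

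$$\sum_{1\le t\le\mu M}\Big(\frac{eAM}t\Big)^t2^{5t}\Big(\frac{5t}M\Big)^{3t/2}\le\sum_{t\ge1}(1000A\sqrt\mu)^t=\frac13 .$$

A string of weight uM violates a random check with probability (1−(1−2u)⁵)/2 ≥ u/2. The expected number of solutions is therefore at most (1+e^{−A/2})^M. By Markov's inequality, some choice satisfies (ii) and has solution dimension at most 1 + 2e^{−A/2}M. For large A and M, this is at most ξμM/2.

Keep a basis of these checks, and then delete each basis element independently with probability ξμ/4. Property (ii) is preserved. With probability tending to one, at most ξμM/2 checks are deleted, which gives (i).

For κ ≤ 1/2, there are at most e^{h(κ)M} vectors of weight at most κM. Each has at most one representation in the basis. A representation that uses more than μM checks survives with probability at most e^{−ξμ²M/4}. Choosing κ with h(κ) < ξμ²/4 gives (iii) with probability tending to one. □
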